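\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\la}{\lambda}
\newcommand{\Og}{\Omega}
\newcommand{\al}{\mathrm{al}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Spin alignment for any number of particles:\\ the determinant under independent selection\\ and the entropy for stabilizer states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spin alignment problem is studied for any number of particles. When the freely prepared particles are selected independently, alignment is proven to minimize the determinant of the mixture, in every local dimension and with no restriction on entanglement. In the proof, each particle is compressed by a large random isometry. The log-determinant of the compression converges to an operator capacity minus a universal constant, and the constant cancels in an induction. By duality, sharp inequalities are obtained for overlapping quantum marginals. In particular, the determinant of an \(n\)-qubit state is at most the product of the smallest eigenvalues of all its marginals. For arbitrary selection probabilities, the spin alignment conjecture for the von Neumann entropy is proven for a class of states that includes all stabilizer states in prime local dimension. The conjecture for general states remains open. It is shown to follow from any bound on a conditional entropy that is correct up to a subexponential factor.
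\end{abstract}

\section{Introduction}
\label{sec: intro}
Capacities of quantum channels are hard to compute because entanglement between channel uses may beat every product strategy. Proving that it does not usually comes down to a spectral inequality for arbitrarily many particles. The spin alignment conjecture of Leditzky et al.~\cite{Leditzky} is such an inequality. It implies that the coherent information of platypus channels is additive.

Let \(M\) be a quantum state on \(\bC^d\), \(d\geq2\), and let \(v_M\) be a unit eigenvector for its largest eigenvalue. A subset \(J\) of \(n\) particles is selected with probability \(p_J\) and prepared in a state \(\rho_J\) of our choice. Each remaining particle receives the state \(M\). The states \(\rho_J\) need not agree on the particles they share. We denote the resulting mixture and its aligned counterpart by
\begin{align}
\Og(p,\rho):=\sum_{J\subseteq[n]}p_J\,\rho_J\otimes M^{\otimes J^c},\qquad
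\Og_{\al}(p):=\sum_{J\subseteq[n]}p_J\,(v_Mv_M^*)^{\otimes J}\otimes M^{\otimes J^c}.
\end{align}
The conjecture asserts that the von Neumann entropy \(H\) satisfies
\begin{align}
\label{eq: conjecture}
H(\Og(p,\rho))\geq H(\Og_{\al}(p)).
\end{align}

Alhejji and Knill~\cite{AK} proved the corresponding inequality for R\'enyi entropies of integer order at least two, and proved that \(\Og_{\al}(p)\) majorizes \(\Og(p,\rho)\) when the states are classical. Alhejji~\cite{Alhejji} obtained majorization for \(n=2\) from a separable version of Ky Fan's relation, which was later extended to more tensor factors~\cite{AKP}. Majorization fails for \(n=3\), as shown by Song and Chen~\cite{SongChen}. Mitra~\cite{Mitra} proved Eq.~\ref{eq: conjecture} for \(n=3\), and whenever each particle lies in at most three proper subsets of positive probability, by establishing
\begin{align}
\label{eq: shifted}
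\det(tI+\Og(p,\rho))\geq\det(tI+\Og_{\al}(p))\qquad(t\geq0).
\end{align}
Ref.~\cite{Mitra} also reports a result of Tripodo that gives Eq.~\ref{eq: conjecture} for independently selected qubits. Song et al.~\cite{SWTF} compared shifted determinants for tensor powers of a depolarizing channel, where all the \(\rho_J\) are marginals of one state.

The proof in Ref.~\cite{Mitra} removes a particle by contracting it with a vector. The contraction rescales each summand by a different factor, and in general at most three of these factors can be kept equal to one. We contract with a large random matrix instead. The rescaling factors then become operators, and their effect on a determinant can be computed exactly. This gives our main result, the case \(t=0\) of Eq.~\ref{eq: shifted} under independent selection.

\begin{thm}
\label{thm: det}
Let \(p_J=\prod_{s\in J}\theta_s\prod_{s\notin J}(1-\theta_s)\), where \(\theta_1,\ldots,\theta_n\in[0,1]\). For all \(n\), \(d\), \(M\) and all quantum states \((\rho_J)_{J\subseteq[n]}\),
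\begin{align}
\det\Og(p,\rho)\geq\det\Og_{\al}(p).
\end{align}
\end{thm}

Eq.~\ref{eq: conjecture} says that alignment maximizes the relative entropy \(D(\Og\,\|\,I/d^n)\). Thm.~\ref{thm: det} says that, under independent selection, it maximizes \(D(I/d^n\,\|\,\Og)\). The theorem follows from an estimate that holds for every \(p\) and in the presence of an auxiliary system (Thm.~\ref{thm: estimate}). The dual of that estimate constrains all \(2^n\) marginals of a quantum state at once.

\begin{thm}
\label{thm: marginals}
Let \(\sigma\) be a quantum state on \((\bC^d)^{\otimes n}\) with marginals \(\sigma_J:=\tr_{J^c}\sigma\), and put \(k_J:=(d-1)^{n-|J|}\). Then
\begin{align}
\label{eq: marginals}
\det\sigma\leq\prod_{J\subseteq[n]}\left(\frac{\la_{\min}(\sigma_J)}{k_J}\right)^{k_J}.
\end{align}
For each \(n\) and \(d\), the ratio of the two sides can be arbitrarily close to one. For qubits, the inequality reads \(\det\sigma\leq\prod_J\la_{\min}(\sigma_J)\).
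\end{thm}

Our third result concerns the entropy itself. It allows every \(p\) but restricts the states.

\begin{thm}
\label{thm: stabilizer}
Suppose that each \(\rho_J\) is a mixture of balanced pure states (Def.~\ref{def: balanced}). This holds, for example, if \(d\) is prime and each \(\rho_J\) is a stabilizer state. Then Eq.~\ref{eq: conjecture} and Eq.~\ref{eq: shifted} hold for all \(n\), \(p\) and \(M\). So does the analogue of Eq.~\ref{eq: conjecture} for every R\'enyi entropy of order in \([0,2]\).
\end{thm}

We do not prove Eq.~\ref{eq: conjecture} in general, and these theorems do not determine the quantum capacity of platypus channels. We do show that the conjecture cannot fail mildly (Prop.~\ref{prop: dichotomy}).

\subsection{Structure of the paper}
Sec.~\ref{sec: prelims} fixes notation and lists the facts we use. Sec.~\ref{sec: schema} develops the determinant estimate. The three theorems above are proven in Sec.~\ref{sec: applications}, and Sec.~\ref{sec: conclusion} discusses the limits of the method. A random matrix computation is deferred to App.~\ref{sec: appendix}.

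\section{Notation and background}
\label{sec: prelims}
All spaces are finite-dimensional and all logarithms are natural. The binary entropy is \(h(\nu):=-\nu\log\nu-(1-\nu)\log(1-\nu)\). For \(a,b>0\),
\begin{align}
\label{eq: log sum}
\log(b+a)=\max_{\nu\in[0,1]}\big[(1-\nu)\log b+\nu\log a+h(\nu)\big].
\end{align}
The eigenvalues of \(M\) are \(\la_1\geq\cdots\geq\la_d\). We fix an orthonormal basis \(q_1,\ldots,q_d\) of \(\bC^d\), which need not be related to \(M\). If \(X\) acts on \(\bC^d\otimes\cK\), its diagonal blocks are \(X[a]:=(q_a^*\otimes I)X(q_a\otimes I)\). For an operator on \((\bC^d)^{\otimes J}\otimes\cK\) and a string \(x\in[d]^J\), the block \(X[x]\) is defined in the same way. Tensor factors are identified by their labels, and we reorder them freely.

For a positive definite operator \(A\) on an \(N\)-dimensional space, we write
\begin{align}
\ell(A):=\frac1N\log\det A.
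\end{align}
This function is concave, increasing in the positive semi-definite order, and additive under tensor products. Minkowski's inequality states that \(e^{\ell(A+B)}\geq e^{\ell(A)}+e^{\ell(B)}\) (see Ref.~\cite{Bhatia}). Sylvester's identity states that
\begin{align}
\label{eq: Sylvester}
\det(A+VV^*)=\det(A)\det(I+V^*A^{-1}V).
\end{align}

Let \(A\) and \(B\) be quantum states on the same space, and put \(\delta(t):=\log\det(tI+A)-\log\det(tI+B)\). For \(0<\alpha<2\),
\begin{align}
\label{eq: integrals}
H(A)-H(B)=\int_0^\infty\!\delta(t)\,dt,\quad
\tr A^\alpha-\tr B^\alpha=\frac{\alpha\sin\pi\alpha}{\pi}\int_0^\infty\! t^{\alpha-1}\delta(t)\,dt.
\end{align}
See Ref.~\cite{JM} and Sec.~4 of Ref.~\cite{Mitra}. Hence, if \(\delta\geq0\), every R\'enyi entropy of order in \([0,2]\) is at least as large on \(A\) as on \(B\). The two endpoint orders follow by continuity.

We use one fact about Haar measure. If \(W\) is a Haar-random \(D\times D\) unitary and \(F\) is \(\Lambda\)-Lipschitz in the Hilbert--Schmidt norm, then
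\begin{align}
\label{eq: concentration}
\bE\,|F(W)-\bE F(W)|^2\leq c\,\Lambda^2/D
\end{align}
for an absolute constant \(c\) (see Ch.~5 of Ref.~\cite{Meckes}).

\section{Estimation schema}
\label{sec: schema}
Grouping the summands of \(\Og(p,\rho)\) by whether they select a given particle puts the mixture in the form \(M\otimes B+X\). Our aim is to bound its determinant by determinants on the remaining particles. Throughout, \(\cK\) is a space of dimension \(N\).

\subsection{Removing one particle}
For \(C>0\) on \(\cK\) and \(X\geq0\) on \(\bC^d\otimes\cK\), define
\begin{equation}
\label{eq: L}
\begin{aligned}
L(C,X):={}&d\,\ell(I\otimes C+X)-(d-1)\ell(C)\\
={}&\ell(C)+\frac1N\log\det\big(I+X^{1/2}(I\otimes C^{-1})X^{1/2}\big).
\end{aligned}
\end{equation}
The two expressions agree by Eq.~\ref{eq: Sylvester}. Parts (a) and (c) of the next lemma restate the block determinant argument of Refs.~\cite{SWTF,Mitra}.

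\begin{lem}
\label{lem: one particle}
The following inequalities hold.
\begin{enumerate}
\item[(a)] If \(M,B\geq0\), \(t\geq0\) and \(tI+M\otimes B>0\), then
\[
d\,\ell(tI+M\otimes B+X)\geq\sum_{j=2}^d\ell(tI+\la_jB)+L(tI+\la_1B,X).
\]
\item[(b)] If \(v\in\bC^d\) is a unit vector and \(E\geq0\), then
\[
L(C,vv^*\otimes E+X)\geq L(C+E,X).
\]
\item[(c)] If \(\pi\) is a strictly positive probability vector on \([d]\), then
\[
L(C,X)\geq\sum_{a=1}^d\pi_a\,\ell(C+X[a]/\pi_a).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that \(0<A\leq I\otimes C'\). Then \(A^{-1}\geq I\otimes C'^{-1}\), so Eq.~\ref{eq: Sylvester} and Eq.~\ref{eq: L} give
\[
d\,\ell(A+X)\geq d\,\ell(A)-\ell(C')+L(C',X).
\]
For (a), take \(A=tI+M\otimes B\) and \(C'=tI+\la_1B\), and use \(d\,\ell(A)=\sum_j\ell(tI+\la_jB)\). For (b), take \(A=I\otimes C+vv^*\otimes E\) and \(C'=C+E\), and use \(d\,\ell(A)=(d-1)\ell(C)+\ell(C+E)\).

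For (c), put \(V_a:=(q_a^*\otimes I)X^{1/2}\), so that \(V_aV_a^*=X[a]\). The operator inside the determinant in Eq.~\ref{eq: L} equals \(\sum_a\pi_a(I+V_a^*C^{-1}V_a/\pi_a)\). Apply concavity of \(\log\det\), and then Eq.~\ref{eq: Sylvester} to each term.
\end{proof}

Part (c) rescales every summand of \(X\) by the same \(\pi\), although different summands call for different choices. We will arrange to use it on one summand at a time.

\subsection{Capacities and random compressions}
The following quantity is a variant of Gurvits's operator capacity~\cite{Gurvits}.

\begin{definition}
For \(X>0\) on \(\bC^d\otimes\cK\) and \(\nu\in(0,1)\), the \textit{capacity} of \(X\) is
\begin{align}
\label{eq: capacity}
\kappa_\nu(X):=\inf_{C>0}\big[L(C,X)-(1-\nu)\ell(C)\big].
\end{align}
\end{definition}

\begin{lem}
\label{lem: capacity bound}
It holds that \(\kappa_\nu(X)\geq\nu\log\sum_{a=1}^de^{\ell(X[a])}+h(\nu)\).
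\end{lem}
\begin{proof}
Put \(s:=\sum_ae^{\ell(X[a])}\) and \(\pi_a:=e^{\ell(X[a])}/s\). By Minkowski's inequality, \(\ell(C+X[a]/\pi_a)\geq\log(e^{\ell(C)}+s)\) for every \(a\). Lem.~\ref{lem: one particle}(c) and Eq.~\ref{eq: log sum} now give
\[
L(C,X)\geq\log(e^{\ell(C)}+s)\geq(1-\nu)\ell(C)+\nu\log s+h(\nu).\qedhere
\]
\end{proof}

The minimizer in Eq.~\ref{eq: capacity} need not respect any tensor product structure of \(\cK\). To continue an induction, we must turn the capacity back into a determinant. Let \(\nu\) be rational, and let \(m\) range over the positive integers for which \(\nu m\) is an integer. For an isometry \(U:\bC^{\nu m}\to\bC^m\otimes\bC^d\), define the compression
\begin{align}
\label{eq: compression}
X^U:=(U\otimes I_\cK)^*(I_m\otimes X)(U\otimes I_\cK).
\end{align}
It is a positive definite operator on \(\bC^{\nu m}\otimes\cK\), and its spectrum lies between the extreme eigenvalues of \(X\). The map \(X\mapsto X^U\) is linear and does not act on \(\cK\).

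\begin{prop}
\label{prop: compression}
If \(U\) is Haar-random, then for every \(X>0\),
\begin{align}
\label{eq: limit}
\lim_{m\to\infty}\nu\,\bE\,\ell(X^U)=\kappa_\nu(X)-d\,h(\nu/d).
\end{align}
\end{prop}
\begin{proof}
Deferred to App.~\ref{sec: appendix}.
\end{proof}

This is an analogue, for Haar isometries, of Mai and Speicher's formula for the Fuglede--Kadison determinant of a matrix-valued semicircular element~\cite{MS}. Its essential feature is that the constant \(d\,h(\nu/d)\) depends neither on \(X\) nor on \(\cK\).

\subsection{The estimate}
Assume that \(M>0\). For \(\beta,\alpha\in\mathbb{R}\), define
\begin{equation}
\label{eq: phi}
\begin{aligned}
\varphi(\beta,\alpha):={}&\ell(e^\beta M+e^\alpha v_Mv_M^*)\\
={}&\ell(M)+\frac1d\max_{\nu\in[0,1]}\big[(d-\nu)\beta+\nu(\alpha-\log\la_1)+h(\nu)\big].
\end{aligned}
\end{equation}
The second line follows from Eq.~\ref{eq: log sum}. For a real array \(z=(z_J)_{J\subseteq[n]}\), let \(z^0\) and \(z^1\) be the arrays with entries \(z^0_J:=z_J\) and \(z^1_J:=z_{J\cup\{n\}}\) for \(J\subseteq[n-1]\). Define
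\begin{align}
\Phi_0(z):=z_\emptyset,\qquad\Phi_n(z):=\varphi\big(\Phi_{n-1}(z^0),\Phi_{n-1}(z^1)\big).
\end{align}
By Eq.~\ref{eq: phi} and induction, \(\Phi_n\) is convex and nondecreasing in each entry. Adding a constant to all entries of \(z\) adds the same constant to \(\Phi_n(z)\).

Each compression leaves behind a factor \(\bC^{\nu m}\). We collect these factors in an auxiliary space \(\cA\) on which every summand may act. The \textit{log-weight} of an operator \(Y>0\) on \((\bC^d)^{\otimes J}\otimes\cA\) is
\begin{align}
w(Y):=\log\sum_{x\in[d]^J}e^{\ell(Y[x])}.
\end{align}
If \(\cA=\bC\), then \(w(Y)=\log\tr Y\).

\begin{thm}
\label{thm: estimate}
Let \(M>0\). For each \(J\subseteq[n]\), let \(X_J>0\) act on \((\bC^d)^{\otimes J}\otimes\cA\), and put \(z_J:=w(X_J)\). Then
\begin{align}
\ell\Big(\sum_{J\subseteq[n]}X_J\otimes M^{\otimes J^c}\Big)\geq\Phi_n(z).
\end{align}
\end{thm}
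\begin{proof}
We use induction on \(n\), for all \(\cA\) at once. For \(n=0\), the two sides are equal. For \(n\geq1\), put \(\cK:=(\bC^d)^{\otimes[n-1]}\otimes\cA\) and write the sum as \(M\otimes B+X\), where
\[
B:=\sum_{J\subseteq[n-1]}X_J\otimes M^{\otimes([n-1]\setminus J)},\qquad
X:=\sum_{J\subseteq[n-1]}X_{J\cup\{n\}}\otimes M^{\otimes([n-1]\setminus J)}.
\]
Both operators are positive definite. Fix a rational \(\nu\in(0,1)\). Lem.~\ref{lem: one particle}(a) with \(t=0\), followed by Eq.~\ref{eq: capacity} with \(C=\la_1B\), gives
\begin{align}
\label{eq: split}
d\,\ell(M\otimes B+X)\geq d\,\ell(M)-\nu\log\la_1+(d-\nu)\ell(B)+\kappa_\nu(X).
\end{align}
The inductive hypothesis gives \(\ell(B)\geq\Phi_{n-1}(z^0)\). We claim that
\begin{align}
\label{eq: claim}
\kappa_\nu(X)\geq\nu\,\Phi_{n-1}(z^1)+h(\nu).
\end{align}
Granting this, we substitute both bounds into Eq.~\ref{eq: split} and take the supremum over \(\nu\). By Eq.~\ref{eq: phi}, the right side becomes \(d\,\Phi_n(z)\), which completes the induction.

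To prove the claim, compress particle \(n\) by a Haar-random \(U\). Then
\[
X^U=\sum_{J\subseteq[n-1]}X_{J\cup\{n\}}^U\otimes M^{\otimes([n-1]\setminus J)}.
\]
This is a sum of the required form on \(n-1\) particles, with auxiliary space \(\bC^{\nu m}\otimes\cA\). Put \(z^U_J:=w(X^U_{J\cup\{n\}})\), computed with this auxiliary space. The inductive hypothesis and Jensen's inequality give
\begin{align}
\label{eq: after induction}
\bE\,\ell(X^U)\geq\bE\,\Phi_{n-1}(z^U)\geq\Phi_{n-1}(\bE z^U).
\end{align}

We now treat each summand separately. Fix \(J\subseteq[n-1]\). For \(x\in[d]^J\), let \(Y_x:=X_{J\cup\{n\}}[x]\), which is a positive definite operator on particle \(n\) and \(\cA\). Taking this block commutes with the compression. Since the logarithm of a sum of exponentials is convex,
\[
\bE z_J^U=\bE\log\sum_xe^{\ell(Y_x^U)}\geq\log\sum_xe^{\bE\,\ell(Y_x^U)}.
\]
Put \(\gamma:=[h(\nu)-d\,h(\nu/d)]/\nu\). Prop.~\ref{prop: compression} and Lem.~\ref{lem: capacity bound}, applied to \(Y_x\), give
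\[
\lim_{m\to\infty}\bE\,\ell(Y_x^U)\geq\gamma+\log\sum_ae^{\ell(Y_x[a])}.
\]
The operators \(Y_x[a]\) are exactly the blocks that define \(w(X_{J\cup\{n\}})\). Therefore, \(\liminf_m\bE z^U_J\geq z^1_J+\gamma\) for every \(J\).

Finally, let \(m\to\infty\) in Eq.~\ref{eq: after induction} and apply Prop.~\ref{prop: compression} to its left side. We obtain
\[
\frac{\kappa_\nu(X)-d\,h(\nu/d)}{\nu}\geq\Phi_{n-1}(z^1)+\frac{h(\nu)-d\,h(\nu/d)}{\nu}.
\]
The terms \(d\,h(\nu/d)\) cancel, and Eq.~\ref{eq: claim} follows.
\end{proof}

Particle \(n\) cannot simply be traced out of \(X\) instead of being compressed.

\begin{example}
\label{ex: trace}
Let \(d=N=2\), \(C=I\) and \(X=2\psi\psi^*\), where \(\psi\) is a maximally entangled unit vector. Then \(L(C,X)=\frac12\log3\). The partial trace of \(X\) over \(\bC^d\) is \(I\), and \(\ell(C+I)=\log2\) is strictly larger.
\end{example}

\section{Applications to spin alignment}
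\label{sec: applications}

\subsection{Independent selection}
\begin{proof}[Proof of Thm.~\ref{thm: det}]
The matrix \((M+\epsilon I)/(1+d\epsilon)\) also has \(v_M\) as a top eigenvector. By continuity, we may therefore assume that \(M>0\), that all \(\rho_J>0\), and that \(0<\theta_s<1\). Apply Thm.~\ref{thm: estimate} with \(\cA=\bC\) and \(X_J=p_J\rho_J\). Then \(z_J=\log p_J\), whatever the states are.

The arrays \(z^0\) and \(z^1\) arise from the corresponding array for the first \(n-1\) particles by adding the constants \(\log(1-\theta_n)\) and \(\log\theta_n\), respectively. Constants pass through \(\Phi_{n-1}\) and \(\varphi\), so by induction
\[
\Phi_n(z)=\sum_{s=1}^n\varphi\big(\log(1-\theta_s),\log\theta_s\big)
=\ell\Big(\bigotimes_{s=1}^n\big[(1-\theta_s)M+\theta_sv_Mv_M^*\big]\Big).
\]
The tensor product on the right is \(\Og_{\al}(p)\).
\end{proof}

\subsection{Inequalities for overlapping marginals}
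Thm.~\ref{thm: marginals} is the endpoint of a family of inequalities.

\begin{prop}
\label{prop: marginals}
Let \(\sigma>0\) be a quantum state on \((\bC^d)^{\otimes n}\). For \(\nu_1,\ldots,\nu_n\in(0,1]\), put \(\mu_J:=\prod_{s\in J}(\nu_s/d)\prod_{s\notin J}(1-\nu_s/d)\). Then
\begin{align}
\label{eq: family}
\ell(\sigma)\leq\sum_{J\subseteq[n]}\mu_J\log\la_{\min}(\sigma_J)+\sum_{s=1}^n\Big[h\Big(\frac{\nu_s}{d}\Big)-\frac{h(\nu_s)}{d}-\log d\Big].
\end{align}
If all \(\nu_s<1\), equality holds for \(\sigma=\bigotimes_s\operatorname{diag}(1-\nu_s,1,\ldots,1)/(d-\nu_s)\).
\end{prop}
\begin{proof}
The proof of Thm.~\ref{thm: estimate} does not use the normalization of \(M\), so we may take \(M=I\). Choosing \(\nu=\nu_s\) in Eq.~\ref{eq: phi} at particle \(s\) gives
\begin{align}
\label{eq: linear bound}
\Phi_n(z)\geq\sum_J\mu_Jz_J+\frac1d\sum_sh(\nu_s).
\end{align}
Let \(\psi_J\) be a unit eigenvector for the smallest eigenvalue of \(\sigma_J\), and put
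\[
A:=\sum_J\frac{\mu_J}{\la_{\min}(\sigma_J)}\,\psi_J\psi_J^*\otimes I^{\otimes J^c}.
\]
The summand with \(J=\emptyset\) makes \(A\) positive definite, and \(\tr(A\sigma)=\sum_J\mu_J=1\). By the arithmetic--geometric mean inequality, \(\ell(A)+\ell(\sigma)\leq-n\log d\). Thm.~\ref{thm: estimate} with \(\cA=\bC\) extends to rank-one summands by continuity. Together with Eq.~\ref{eq: linear bound}, it gives
\[
\ell(A)\geq\sum_J\mu_J\log\frac{\mu_J}{\la_{\min}(\sigma_J)}+\frac1d\sum_sh(\nu_s).
\]
Since \(\sum_J\mu_J\log\mu_J=-\sum_sh(\nu_s/d)\), Eq.~\ref{eq: family} follows. For the stated product state, both sides equal \(\sum_s[\frac1d\log(1-\nu_s)-\log(d-\nu_s)]\).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm: marginals}]
The inequality is trivial if \(\sigma\) is singular. Otherwise, take every \(\nu_s=1\) in Eq.~\ref{eq: family}. Then \(\mu_J=k_J/d^n\), and the last sum in Eq.~\ref{eq: family} equals \(-\sum_J\mu_J\log k_J\). Multiplying by \(d^n\) and exponentiating gives Eq.~\ref{eq: marginals}. For the \(n\)-th tensor power of \(\operatorname{diag}(\epsilon,\frac{1-\epsilon}{d-1},\ldots,\frac{1-\epsilon}{d-1})\) with \(0<\epsilon<1/d\), the ratio of the left side to the right side is \((1-\epsilon)^{n(d-1)d^{n-1}}\). This tends to one as \(\epsilon\to0\).
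\end{proof}

\subsection{Stabilizer states and the von Neumann entropy}
For some entangled states, a single choice of \(\pi\) in Lem.~\ref{lem: one particle}(c) suits all summands. No compression is needed then, and both \(p\) and the shift \(t\) can be arbitrary.

\begin{definition}
\label{def: balanced}
Every unit scalar is \textit{balanced}. A unit vector \(\psi\in(\bC^d)^{\otimes J}\), \(J\neq\emptyset\), is \textit{balanced} if, when the last particle of \(J\) is singled out, it has one of the forms
\[
\text{(i)}\quad\psi=v\otimes\phi,\qquad\qquad\text{(ii)}\quad\psi=\frac1{\sqrt d}\sum_{a=1}^dq_a\otimes\phi_a.
\]
Here \(v\in\bC^d\) is any unit vector, and \(\phi,\phi_1,\ldots,\phi_d\) are balanced vectors on the other particles of \(J\).
\end{definition}

Product vectors are balanced. So is every unit vector whose amplitudes in the basis \(q\) all have the same modulus, with arbitrary phases. If \(d\) is prime, the same is true of a unit vector whose amplitudes have constant modulus on an affine subspace of \(\mathbb{F}_d^J\) and vanish elsewhere. Indeed, on an affine subspace the last coordinate is either constant or equidistributed, and its fibers are again affine. Every stabilizer state has this form in the computational basis~\cite{HDD}.

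\begin{proof}[Proof of Thm.~\ref{thm: stabilizer}]
Consider any finite sum \(\Og=\sum_ic_i\,\psi_i\psi_i^*\otimes M^{\otimes J_i^c}\), where \(c_i\geq0\) and \(\psi_i\) is a balanced vector on \(J_i\). The sets \(J_i\) may repeat, so mixtures are included. Let \(\Og_{\al}\) be the sum with each \(\psi_i\) replaced by \(v_M^{\otimes J_i}\). We show by induction on \(n\) that \(\ell(tI+\Og)\geq\ell(tI+\Og_{\al})\) for all \(t>0\). There is nothing to prove for \(n=0\).

For \(n\geq1\), sort the summands according to their form at particle \(n\):
\[
\Og=M\otimes B+\sum_{i\in P}v_iv_i^*\otimes E_i+X.
\]
Here \(B\) collects the summands with \(n\notin J_i\), the set \(P\) indexes those of form (i), and \(X\) is the sum of the others, which have form (ii). Apply Lem.~\ref{lem: one particle}(a), then part (b) once for each \(i\in P\), and then part (c) with \(\pi_a=1/d\). This gives
\begin{align}
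\label{eq: balanced step}
d\,\ell(tI+\Og)\geq\sum_{j=2}^d\ell(tI+\la_jB)+\frac1d\sum_{a=1}^d\ell\Big(tI+\la_1B+\sum_{i\in P}E_i+d\,X[a]\Big).
\end{align}
In \(d\,X[a]\), each vector of form (ii) is replaced by its component \(\phi_a\), and the coefficient \(c_i\) is unchanged. Hence, the inductive hypothesis applies to every term on the right side of Eq.~\ref{eq: balanced step}.

The aligned version of \(\la_jB\) is the \(j\)-th diagonal block of \(\Og_{\al}\) with respect to an eigenbasis of \(M\) at particle \(n\) that starts with \(v_M\). For every \(a\), the aligned version of \(\la_1B+\sum_{i\in P}E_i+d\,X[a]\) is the first diagonal block. Since \(\Og_{\al}\) is block diagonal in this basis, the right side of Eq.~\ref{eq: balanced step} is at least \(d\,\ell(tI+\Og_{\al})\). This proves Eq.~\ref{eq: shifted} for \(t>0\), and for \(t=0\) by continuity. The entropy inequalities follow from Eq.~\ref{eq: integrals}.
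\end{proof}

\subsection{Approximate alignment implies exact alignment}
By concavity of the entropy, it suffices to consider Eq.~\ref{eq: conjecture} for tuples of pure states. For such a tuple, the conditional entropy of the selected set given the particles is
\begin{align}
R(p,\rho):=H(p)+\sum_Jp_J|J^c|H(M)-H(\Og(p,\rho)).
\end{align}
Let \(R_{\al}(p)\) be its value at the aligned tuple. The conjecture is then the inequality \(R(p,\rho)\leq R_{\al}(p)\). The next observation adapts the coding argument that K\"orner and Marton used to compare noisy channels~\cite{KM}.

\begin{prop}
\label{prop: dichotomy}
Fix \(M\). If Eq.~\ref{eq: conjecture} fails for some \(n\), \(p\) and \(\rho\), then there are \(c>0\) and instances \((p',\rho')\) with pure states, on arbitrarily large numbers \(n'\) of particles, such that
\[
R(p',\rho')\geq c\,n'\qquad\text{and}\qquad R_{\al}(p')\leq e^{-cn'}.
\]
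Consequently, a bound \(R(p,\rho)\leq K_nR_{\al}(p)\) with \(K_n=e^{o(n)}\), valid for all \(n\), \(p\) and pure tuples \(\rho\), implies the conjecture for \(M\).
\end{prop}
\begin{proof}
Take a counterexample with pure states. Let \(\chi:=H(p)-R(p,\rho)\) and \(\chi_{\al}:=H(p)-R_{\al}(p)\) be the two Holevo quantities, and choose \(a,b\) with \(\chi<a<b<\chi_{\al}\). The aligned states commute, so they define a classical channel, whose mutual information at input \(p\) is \(\chi_{\al}\).

Draw \(\lceil e^{bk}\rceil\) codewords independently from \(p^{\otimes k}\). Regard a codeword \((J_1,\ldots,J_k)\) as a subset of \(n'=nk\) particles, and assign to it the pure state \(\rho_{J_1}\otimes\cdots\otimes\rho_{J_k}\). Let \(p'\) be the empirical distribution of the codewords, and let \(\chi'\) be the Holevo quantity of the resulting instance \((p',\rho')\).

The quantity \(\chi'\) is at most the average relative entropy of the states \(\bigotimes_{i=1}^k(\rho_{J_i}\otimes M^{\otimes J_i^c})\) to \(\Og(p,\rho)^{\otimes k}\). The expectation of that average is \(k\chi\), so \(\chi'\leq ak\) with probability at least \(1-\chi/a>0\). By the random coding bound~\cite[Sec.~5.6]{Gallager}, the expected decoding error on the classical channel is exponentially small in \(k\). Markov's inequality shows that, for all large \(k\), some code has both \(\chi'\leq ak\) and an exponentially small decoding error.

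For this code, Fano's inequality makes the conditional entropy of the message given the classical output exponentially small. The codeword is a function of the message, so \(R_{\al}(p')\) is exponentially small as well. Moreover, \(H(p')\) is at least the mutual information between the message and the classical output, which is at least \(bk-1\) for large \(k\). Therefore, \(R(p',\rho')=H(p')-\chi'\geq(b-a)k-1\).
\end{proof}

\section{Concluding remarks}
\label{sec: conclusion}
The proofs never use that the particles share a dimension or a state \(M\). Thm.~\ref{thm: det} and Thm.~\ref{thm: stabilizer} therefore also hold with a different state \(M_s\), on a space of any dimension, at each particle.

Thm.~\ref{thm: estimate} applies to every \(p\), and hence to shifted mixtures, but it is not tight in general. The loss occurs in Eq.~\ref{eq: split}, where one number \(\nu\) has to serve for the entire spectrum. At the aligned tuple, this is lossless when the summands that select particle \(n\) and those that do not give proportional operators on the remaining particles. Independent selection guarantees this proportionality, and a shift \(t>0\) destroys it. This is why Thm.~\ref{thm: det} cannot be inserted into Eq.~\ref{eq: integrals}.

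Ex.~\ref{ex: trace} shows that the partial trace does not repair the problem. One would like a version of Prop.~\ref{prop: compression} in which \(\nu\) is an operator on \(\cK\) and which is compatible with removing the next particle. By Prop.~\ref{prop: dichotomy}, such an argument could afford to lose any subexponential factor in the conditional entropy.

\appendix
\section{Proof of Prop.~\ref{prop: compression}}
\label{sec: appendix}
Define
\begin{align*}
f_m(X)&:=\nu\,\bE\,\ell(X^U)=\frac1{mN}\bE\log\det X^U,\\
g(C,X)&:=\frac1N\big[\log\det(I\otimes C+X)-(d-\nu)\log\det C\big].
\end{align*}
Then \(\kappa_\nu(X)=\inf_{C>0}g(C,X)\). We show that \(f_m\) and \(\kappa_\nu\) have asymptotically the same derivative along a path from \(I\) to \(X\). The method is the standard one of Schwinger--Dyson equations (see Ref.~\cite{AGZ}).

\subsection{Stationary points are minimizers}
\begin{lem}
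\label{lem: stationary}
If \(C>0\) satisfies \(\tr_{\bC^d}(I\otimes C+X)^{-1}=(d-\nu)C^{-1}\), then \(g(C,X)=\kappa_\nu(X)\).
\end{lem}
\begin{proof}
The hypothesis says that \(C\) is a stationary point of \(g(\cdot,X)\). Every positive definite operator on \(\cK\) lies on a curve \(C(s)=C^{1/2}e^{sG}C^{1/2}\) with \(G\) self-adjoint. Put \(X':=(I\otimes C^{-1/2})X(I\otimes C^{-1/2})\). Then
\[
\det(I\otimes C(s)+X)=(\det C)^d\det(I\otimes e^{sG}+X').
\]
In an eigenbasis of \(I\otimes G\), the last determinant is a sum of exponentials in \(s\) whose coefficients are principal minors of \(X'\). These are positive, so its logarithm is convex in \(s\). Since \(\log\det C(s)\) is affine in \(s\), the function \(s\mapsto g(C(s),X)\) is convex. Its derivative vanishes at \(s=0\), so that point is a minimum.
\end{proof}

\subsection{An approximate stationary point}
Put \(\cE:=\bC^m\otimes\bC^d\). We suppress identity factors, so that \(U\) stands for \(U\otimes I_\cK\) and \(X\) for \(I_m\otimes X\). Define
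\begin{align}
T:=U(U^*XU)^{-1}U^*,\qquad Z:=\frac{\tr_\cE T}{(d-\nu)m},\qquad Y:=\frac1m\tr_{\bC^m}\bE T.
\end{align}
These operators act on \(\cE\otimes\cK\), \(\cK\) and \(\bC^d\otimes\cK\), respectively. Suppose that \(\alpha I\leq X\leq\beta I\), where \(0<\alpha\leq1\leq\beta\). Then \(UU^*/\beta\leq T\leq UU^*/\alpha\), and so
\begin{align}
\label{eq: Z bounds}
\frac{\nu}{(d-\nu)\beta}\,I\leq Z\leq\frac{\nu}{(d-\nu)\alpha}\,I.
\end{align}
Put \(C_m(X):=(\bE Z)^{-1}\). Below, implicit constants depend only on \(\alpha,\beta,d,\nu\) and \(N\).

\begin{lem}
\label{lem: Dyson}
With \(C=C_m(X)\),
\begin{align}
\label{eq: Dyson}
\tr_{\bC^d}Y=(d-\nu)C^{-1},\qquad Y=(I\otimes C+X)^{-1}+O(1/m).
\end{align}
\end{lem}
\begin{proof}
The first identity follows from the definitions. For the second, let \(E\) be a skew-adjoint operator on \(\cE\). Replacing \(U\) by \(e^{\epsilon E}U\) does not change the distribution of \(T\). Differentiating \(\bE T\) at \(\epsilon=0\) gives
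\[
\bE[(I-TX)ET]=\bE[TE(I-XT)].
\]
By complex linearity, this holds for every operator \(E\) on \(\cE\). Take \(E\) to be the matrix unit \(E_{ij}\), multiply on the left by \(E_{ji}\), and sum over \(i\) and \(j\). Since \(\sum_{i,j}E_{ji}AE_{ij}=I_\cE\otimes\tr_\cE A\), we obtain
\[
\bE\big[\tr_\cE(I-TX)\,T\big]=\bE\big[(\tr_\cE T)(I-XT)\big].
\]
The isometry \(U\) does not act on \(\cK\), so it can be moved cyclically inside the partial trace. Thus
\[
\tr_\cE(TX)=\tr_{\bC^{\nu m}}\big[(U^*XU)^{-1}U^*XU\big]=\nu m\,I_\cK.
\]
It follows that \(\tr_\cE(I-TX)=(d-\nu)m\,I_\cK\), and therefore
\begin{align}
\label{eq: SD}
\bE T=\bE[Z(I-XT)].
\end{align}

Next, realize \(U\) as the first \(\nu m\) columns of a Haar-random unitary \(W\) on \(\cE\). The map \(W\mapsto T\) is \(O(1)\)-Lipschitz in the Hilbert--Schmidt norm, because \(U^*XU\geq\alpha I\). The partial trace over \(\cE\) increases that norm by a factor of at most \(\sqrt{dm}\). Hence, each entry of \(Z\) is \(O(m^{-1/2})\)-Lipschitz, and Eq.~\ref{eq: concentration} gives \(\bE\|Z-\bE Z\|=O(1/m)\).

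The operator \(I-XT\) is bounded in operator norm. We may therefore replace \(Z\) by \(C^{-1}\) in Eq.~\ref{eq: SD}, with an error of \(O(1/m)\) in operator norm. Taking the normalized partial trace over \(\bC^m\) gives
\[
Y=(I\otimes C^{-1})(I-XY)+O(1/m).
\]
By Eq.~\ref{eq: Z bounds}, \(C\) is bounded. So \((I\otimes C+X)Y=I+O(1/m)\), and the lemma follows from \(X\geq\alpha I\).
\end{proof}

\subsection{Integration along a path}
For \(s\in[0,1]\), put \(X_s:=(1-s)I+sX\) and \(C_s:=C_m(X_s)\), and let \(T_s\) and \(Y_s\) be the corresponding operators. The bounds \(\alpha I\leq X_s\leq\beta I\) hold along the path. Since \(\dot T_s=-T_s(X-I)T_s\) is bounded in operator norm, Eq.~\ref{eq: Z bounds} shows that \(\dot C_s=O(1)\). Direct differentiation gives
\begin{align*}
N\frac{d}{ds}f_m(X_s)={}&\tr[Y_s(X-I)],\\
N\frac{d}{ds}g(C_s,X_s)={}&\tr[(I\otimes C_s+X_s)^{-1}(X-I)]\\
&+\tr\big[\big(\tr_{\bC^d}(I\otimes C_s+X_s)^{-1}-(d-\nu)C_s^{-1}\big)\dot C_s\big].
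\end{align*}
By Lem.~\ref{lem: Dyson}, the two derivatives differ by \(O(1/m)\), uniformly in \(s\).

At \(s=0\), we have \(T_0=UU^*\) and \(C_0=\frac{d-\nu}{\nu}I\). Thus \(f_m(I)=0\) and
\[
g(C_0,I)=d\log\frac d\nu-(d-\nu)\log\frac{d-\nu}{\nu}=d\,h(\nu/d).
\]
Integrating from \(0\) to \(1\) yields
\[
f_m(X)=g(C_m(X),X)-d\,h(\nu/d)+O(1/m).
\]
By Eq.~\ref{eq: Z bounds}, the operators \(C_m(X)\) stay in a compact set of positive definite operators. By Lem.~\ref{lem: Dyson}, each of their limit points satisfies the hypothesis of Lem.~\ref{lem: stationary}. Hence, \(g(C_m(X),X)\to\kappa_\nu(X)\), which proves Eq.~\ref{eq: limit}.\qed

\end{document}
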